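# Sharp Risk Comparisons Between Thresholded and Penalized Least Squares in Correlated Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated normal mean in $\mathbb R^d$ can be estimated by thresholding each standardized observation, or by penalized least squares with the penalty that induces the same thresholding rule. We compare these constructions for the power-thresholding family, under invariant quadratic loss, with known correlation and nonrandom tuning parameters. If the exponent lies in $[0,1]$ and the standardized precision matrix is within $\rho<1$ of the identity in operator norm, penalization has at most $(1-\rho)^{-2}$ times the risk of thresholding. This constant is exact, even after oracle tuning.

Under strong dependence, we give an example in which soft thresholding has risk at most $2\log d+4$, while every penalized rule with exponent at most 2 has risk at least $d-3$. In a second example, every symmetric monotone penalty applied alike to all standardized coefficients loses a factor of order $\log d$, even at a global minimizer. Random signs remove these large losses. After averaging over independent symmetric signs, for every nonsingular correlation matrix and all signal magnitudes, the best lasso has at most $1+C/\sqrt{\log(ed/R)}$ times the risk $R$ of the best thresholding rule with exponent in $[0,1]$, where $C$ is absolute.

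## 1. Introduction

Thresholding and penalization give the same estimator when the observations are independent. Soft thresholding, whose risk theory goes back to Donoho and Johnstone [5], is the lasso [12] for an orthonormal design. Under dependence they are different procedures. One fits least squares and then shrinks each coefficient separately, while the other shrinks all coefficients jointly.

Jiang [8] develops both for a two-parameter family of shrinkage-thresholding rules, and calls them the MLE-based and conditional MLE-based (CMLE-based) constructions. Theorem 8.4 of [8] states that their risks differ by $o(d)$ when a conditional coupling matrix tends to zero. The simulations there favor the CMLE-based rule. The remark after that theorem leaves dominance open and anticipates that directional assumptions are needed.

Earlier work shows that penalization can be sensitive to the design. Pathak and Ma [10] prove that the lasso can miss the minimax rate in Euclidean loss on ill-conditioned designs, where soft-thresholded least squares attains it. In prediction loss, Candès and Plan [3] and Dalalyan, Hebiri and Lederer [4] give designs on which the lasso is slow. Zhang, Wainwright and Jordan [15] construct bad local minimizers for a broad class of separable penalties. On the positive side, [3] gives near-ideal bounds for random supports and signs under a coherence condition. These results concern rates for particular designs or under design conditions. We are not aware of an earlier exact signal-by-signal comparison of the two constructions, or of one that holds for all designs.

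This paper determines how much the penalized construction can lose under weak dependence and shows that it does not dominate in general. It then identifies a directional assumption, sign symmetry, under which the penalized construction loses at most an absolute factor for every correlation matrix. That factor tends to one as the risk per coordinate vanishes.

**Contributions and Organization.** Section 2 defines the two constructions. First, we replace the additive equivalence of [8] by a finite-sample multiplicative bound with an exact constant (Section 3). Second, we construct examples in which penalization loses an unbounded factor, including examples for global minimizers of nonconvex objectives (Section 4). Third, under random signs, we prove a lower bound for thresholding and an upper bound for the lasso that depend on the design only through its variance inflation factors, and we compare them (Section 5). Section 6 discusses what remains open. The Supplement contains all proofs.

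## 2. Correlated Normal Mean Model and the Two Constructions

### 2.1 Model setup and regression form

Let
$$Z=\theta+\xi,\qquad \xi\sim N(0,\Sigma),$$
where $\Sigma$ is a known positive definite correlation matrix of order $d$. Put $\Omega=\Sigma^{-1}$. The loss is $\|\hat\theta-\theta\|_\Omega^2$, where $\|h\|_\Omega^2=h^\top\Omega h$. Define
$$v_i=\Omega_{ii}\ge1,\qquad D=\operatorname{diag}(v_i),\qquad \Gamma=D^{-1/2}\Omega D^{-1/2},\qquad \beta=D^{1/2}\theta .$$

**Regression form.** The matrix $X=\Gamma^{1/2}$ has unit columns $x_i$. The vector $y=XD^{1/2}Z$ satisfies $y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,I)$, and the loss is the prediction error $\|X(\hat\beta-\beta)\|^2$. The $Z_i$ are the least squares $z$-statistics, and $v_i=(\Gamma^{-1})_{ii}$ is the $i$th variance inflation factor. Every Gaussian regression with full column rank and known variance reduces to this form. We write $W=X^\top\varepsilon$, so each $W_i$ is standard normal.

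### 2.2 MLE-based and CMLE-based rules

**Power thresholding.** For $t,c\ge0$, let
$$\eta(z)=\bigl(1-t|z|^{-c}\bigr)_+z,\qquad g(z)=z-\eta(z),\qquad p(b)=\int_0^{|b|}\{\eta^{-1}(u)-u\}\,du .$$
If $\eta\equiv0$, we set $p=\infty$ off the origin. The value $\eta(z)$ is the unique minimizer of $\frac12(z-b)^2+p(b)$, and $p'(b)=g(\eta^{-1}(b))$ for $b>0$.

For $c\le1$, both $\eta$ and $g$ are odd, nondecreasing and 1-Lipschitz. Moreover, $g$ is concave on $[0,\infty)$ and $p$ is convex.

**The two estimators.** The MLE-based rule is $\hat\theta_i=\eta(Z_i)$. The CMLE-based rule is $\hat\theta=D^{-1/2}\hat\beta$, where
$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\sum_{i=1}^d p(b_i). \tag{1}$$
This is the standardized penalized form in Theorem 9.1 of [8]. It is ridge regression at $c=0$ and the lasso at $c=1$. For $c>1$, we allow any measurable global minimizer.

Denote the two risks by $R_{\rm M}(t,c)$ and $R_{\rm C}(t,c)$. Their infima over $t\ge0$ and $c\in[0,1]$ are the oracle risks $R_{\rm M}^\star$ and $R_{\rm C}^\star$.

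**Scalar notation.** Let $N$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Put $r(\mu)=E\{\eta(\mu+N)-\mu\}^2$. Soft thresholding at $\lambda$ has null risk
$$r_0(\lambda)=2\bar\Phi(\lambda)-2\lambda\int_\lambda^\infty\bar\Phi(x)\,dx\ \le\ 2\bar\Phi(\lambda)\ \le\ e^{-\lambda^2/2}.$$
Throughout, $\ell=\sqrt{2\log d}$, so that $d\,r_0(\ell)\le1$.

## 3. Sharp Comparison Under Weak Dependence

We measure dependence by $\rho=\|\Gamma-I\|_{\rm op}$. This is the spectral radius of the coupling matrix $A=D^{-1}\Omega-I$ of [8], so $\rho\le\|A\|_{\rm op}$.

**Theorem 3.1 (Multiplicative risk equivalence).** *Suppose $\rho<1$. For all $d$, $\theta$, $t\ge0$ and $c\in[0,1]$,*
$$(1-\rho)^2R_{\rm M}(t,c)\le R_{\rm C}(t,c)\le(1-\rho)^{-2}R_{\rm M}(t,c).$$
*When $c=1$, the constant on the left can be replaced by $(1-\rho)/(1+\rho)$.*

The next result shows that separate oracle tuning cannot improve the upper constant.

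**Theorem 3.2 (Exact constants).** *Fix $\rho\in(0,1)$. Over all $d$, all $\Sigma$ with $\|\Gamma-I\|_{\rm op}=\rho$, and all $\theta\ne0$,*
$$\sup\frac{R_{\rm C}^\star}{R_{\rm M}^\star}=\frac1{(1-\rho)^2},\qquad \inf\frac{R_{\rm C}^\star}{R_{\rm M}^\star}\le\frac{1-\rho}{1+\rho}.$$
*If both oracles are restricted to $c=1$, both relations hold with equality.*

*Remark.* When $\|\theta\|_\Omega^2=O(d)$ and $\rho\to0$, Theorem 3.1 bounds the risk difference by $O(\rho d)$. Conversely, take many independent copies of one example from Theorem 3.2. This keeps $\rho$ and the signal energy per coordinate fixed, and it gives $R_{\rm C}^\star-R_{\rm M}^\star\ge ad$ for some $a>0$. Hence neither $o(d)$ equivalence nor dominance extends to any fixed $\rho>0$.

## 4. Failure of Dominance Under Strong Dependence

### 4.1 Exponents up to two

Without a bound on $\rho$, penalization may gain almost nothing over least squares, whose risk is $d$.

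**Theorem 4.1 (Linear against logarithmic risk).** *For every $d\ge3$, there are a correlation matrix $\Sigma$ and a vector $\theta$ with two nonzero coordinates such that*
$$R_{\rm M}(\ell,1)\le2\log d+4,\qquad \inf_{t\ge0,\ 0\le c\le2}R_{\rm C}(t,c)\ge d-3 .$$

The example uses a nearly collinear pair of columns, as in [15]. For $c>2$ the penalty is bounded, and the following bound shows that the endpoint $c=2$ is exact. It is a familiar type of bound for bounded penalties [11, 14], and we include a proof for completeness.

**Proposition 1.** *Let $c>2$ and $t=\{16\log(2d)\}^{c/2}$. For all $\Sigma$ and $\theta$,*
$$R_{\rm C}(t,c)\le 64\,\frac{c-1}{c-2}\,\|\theta\|_0\log(2d)+16 .$$

### 4.2 Arbitrary monotone penalties

No choice of exponent keeps penalization within a constant factor of thresholding. Leaving the power family does not help either.

**Theorem 4.2 (Logarithmic loss for every monotone penalty).** *There is an absolute constant $a>0$ with the following property. For all large $d$, there are $\Sigma$ with $\max_i v_i<2$ and $\theta$ with $k\in[\sqrt d,2\sqrt d]$ nonzero coordinates such that:*

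1. *Soft thresholding satisfies $R_{\rm M}(\ell,1)\le2k$.*
2. *For every nonrandom, even, lower semicontinuous $p:\mathbb R\to[0,\infty]$ that is nondecreasing on $[0,\infty)$ with $p(0)=0$, every measurable global minimizer of (1) has risk at least $ak\log d$.*

By Proposition 1, the order $k\log d$ is attained.

## 5. Risk Comparison Under Random Signs

In the unfavorable examples, the sign vector of the signal points along a weak direction of the design. We now fix the magnitudes $|\theta_i|$ and draw their signs independently and uniformly, independently of the noise. A bar denotes risk averaged over the signs, and $\bar R_{\rm M}^\star$ is the infimum of $\bar R_{\rm M}(t,c)$ over $t\ge0$ and $c\in[0,1]$.

### 5.1 Bounds through variance inflation factors

**Proposition 2 (Lower bound for thresholding).** *Let $c\le1$ and $\bar g(\mu)=Eg(\mu+N)$. For every $\Sigma$,*
$$\bar R_{\rm M}(t,c)\ge d\,r(0)+\sum_{i=1}^d v_i\,\bar g(|\theta_i|)^2 .$$

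**Proposition 3 (Upper bound for the lasso).** *For every $\Sigma$ and $\lambda\ge0$,*
$$\bar R_{\rm C}(\lambda,1)\le\sum_{i=1}^d\min\Bigl\{r_0(\lambda)+\min\bigl(\beta_i^2,\lambda|\beta_i|\bigr),\ 1+\lambda^2v_i\Bigr\}.$$

For $\Sigma=I$, Proposition 3 contains the classical bound $\min\{r_0(\lambda)+\theta_i^2,1+\lambda^2\}$ of [5]. It needs no coherence or restricted eigenvalue condition, and the support is arbitrary.

### 5.2 Comparison for every correlation matrix

**Theorem 5.1 (Oracle comparison).** *There is an absolute constant $C$ such that, for all $d$, all $\Sigma$ and all magnitudes that are not all zero,*
$$\inf_{\lambda\ge0}\bar R_{\rm C}(\lambda,1)\le\left(1+\frac{C}{\sqrt{\log(ed/\bar R_{\rm M}^\star)}}\right)\bar R_{\rm M}^\star .$$

Since $\bar R_{\rm M}^\star\le d$, the factor is bounded. It tends to one, uniformly over designs, as $\bar R_{\rm M}^\star/d\to0$. The leading constant cannot be lowered, because the two constructions coincide when $\Sigma=I$.

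For the maximum risk over magnitudes, dominance holds with no error term.

**Theorem 5.2 (Dominance in maximum sign-averaged risk).** *Fix $\Sigma$, $\lambda>0$ and $S\subset\{1,\dots,d\}$. With suprema over all magnitudes that vanish off $S$,*
$$\sup\bar R_{\rm C}(\lambda,1)\ \le\ (d-|S|)\,r_0(\lambda)+\sum_{i\in S}(1+\lambda^2v_i)\ \le\ \sup\bar R_{\rm M}(\lambda,1).$$
*The second inequality is strict if $v_i>1$ for some $i\notin S$.*

## 6. Discussion

For fixed signs, the equivalence of [8] extends to a multiplicative bound with the exact constant $(1-\rho)^{-2}$, and it does not extend to dominance. For random signs, penalization is asymptotically no worse than thresholding with $c\le1$ as the risk per coordinate vanishes, whatever the correlation. The spike-and-slab signals simulated in [8] have random signs, so they do not probe the unfavorable cases of Sections 3 and 4.

The results have three limitations. First, they concern nonrandom tuning parameters, including oracle choices, and they do not measure the cost of tuning from data. Second, when $c$ ranges over $[0,1]$, we locate the infimum in Theorem 3.2 only between $(1-\rho)^2$ and $(1-\rho)/(1+\rho)$. Third, we have not settled whether $\bar R_{\rm C}(\lambda,1)\le\bar R_{\rm M}(\lambda,1)$ for every fixed vector of magnitudes.

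## Supplement: Proofs

### S1. Proof of Theorem 3.1

**Lemma S1.** *For $c\le1$, the function $r(\mu)$ is nondecreasing and $r(\mu)/\mu^2$ is nonincreasing on $(0,\infty)$.*

*Proof.* The case $\eta\equiv0$ is trivial, so assume $r(0)>0$. Let $Y=\mu+N$. Stein's identity gives
$$r(\mu)=E\{1+g(Y)^2-2g'(Y)\}.$$
The integrand is nondecreasing in $|Y|$, which proves the first claim.

The function $\eta g'$ is odd and is nonnegative on $[0,\infty)$. Hence
$$r'(\mu)=2E\{(\mu-\eta(Y))g'(Y)\}\le2\mu .$$
Suppose that $r(\mu)/\mu^2$ has positive derivative at $\mu_0$. Then $2r(\mu_0)<\mu_0r'(\mu_0)\le2\mu_0^2$, so $\alpha=r(\mu_0)/\mu_0^2<1$. The function $r(\mu)-\alpha\mu^2$ is positive near zero, negative just below $\mu_0$, and positive just above $\mu_0$. It equals $EF(|Y|)$, where
$$F(z)=1+g(z)^2-2g'(z)-\alpha(z^2-1).$$

Below the threshold of $\eta$, we have $F(z)=(1-\alpha)(z^2-1)$. At the threshold, $F$ jumps upward. Above it,
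$$F(z)=1+\alpha+t^2z^{2-2c}-2t(1-c)z^{-c}-\alpha z^2,$$
which is concave in $z^2$. Thus $\{z>0:F(z)>0\}$ is an interval.

The noncentral chi-squared family is variation diminishing [2]: $EF(|Y|)$ has no more sign changes in $\mu$ than $F$ has in $z$, and if the numbers agree, so does the order of the signs. This excludes the pattern $+,-,+$. ∎

**Lemma S2.** *Let $p$ be convex and $\gamma>0$, and suppose the spectrum of $\Gamma/\gamma$ lies in $[1/\kappa,\kappa]$. Let $b_i^\gamma$ minimize $\frac\gamma2(\beta_i+W_i/\gamma-b)^2+p(b)$. Put $h=\hat\beta-\beta$ and $h^\gamma=b^\gamma-\beta$. Then*
$$\kappa^{-1}\gamma\|h^\gamma\|^2\le\|h\|_\Gamma^2\le\kappa\gamma\|h^\gamma\|^2 .$$

*Proof.* The vectors $W-\Gamma h$ and $W-\gamma h^\gamma$ are subgradients of the penalty at $\hat\beta$ and $b^\gamma$. Monotonicity of the subdifferential gives $\langle h-h^\gamma,\gamma h^\gamma-\Gamma h\rangle\ge0$. With $x=\|h\|_\Gamma$ and $z=\sqrt\gamma\|h^\gamma\|$, this reads
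$$x^2+z^2\le\bigl\langle\{(\Gamma/\gamma)^{1/2}+(\Gamma/\gamma)^{-1/2}\}\Gamma^{1/2}h,\sqrt\gamma\,h^\gamma\bigr\rangle\le(\kappa^{1/2}+\kappa^{-1/2})xz .$$
Therefore $\kappa^{-1/2}z\le x\le\kappa^{1/2}z$. ∎

**Proof of the theorem.** Let $R_0=\sum_i r(\beta_i)$. Lemma S2 with $\gamma=1$ and $\kappa=(1-\rho)^{-1}$ gives
$$(1-\rho)R_0\le R_{\rm C}\le R_0/(1-\rho). \tag{2}$$

On $[1-\rho,1+\rho]$ we have $1/\omega\le(2-\omega)/(1-\rho^2)$. Applying this to $\Gamma$ and taking diagonal entries gives $v_i\le(1-\rho^2)^{-1}$.

Put $R_1=\sum_i v_i\,r(\beta_i/\sqrt{v_i})$, the Euclidean risk of the MLE-based estimate of $\beta$. The spectral bounds on $\Gamma$ and Lemma S1 give
$$(1-\rho)R_1\le R_{\rm M}\le(1+\rho)R_1,\qquad R_0\le R_1\le R_0/(1-\rho^2).$$
Hence $R_{\rm M}$ also lies between the two bounds in (2). This proves the first claim.

For $c=1$, take $\gamma=\sqrt{1-\rho^2}$ and $\kappa=\sqrt{(1+\rho)/(1-\rho)}$, so that $\gamma/\kappa=1-\rho$. Here $b_i^\gamma=\eta(\gamma\beta_i+W_i)/\gamma$. Since $\gamma\le v_i^{-1/2}$, Lemma S1 gives
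$$E\|h^\gamma\|^2=\sum_i\gamma^{-2}r(\gamma\beta_i)\ge R_1 .$$
Lemma S2 now yields $R_{\rm C}\ge(1-\rho)R_1\ge\frac{1-\rho}{1+\rho}R_{\rm M}$. ∎

### S2. Proof of Theorem 3.2

Many null coordinates force a large threshold, and a few strong coordinates then incur a large bias. Bellec [1] studies this mechanism for convex penalties.

Fix a positive definite $k\times k$ correlation matrix $\Gamma_0$ such that $\Gamma_0\mathbf1=\omega\mathbf1$ and all diagonal entries of $\Gamma_0^{-1}$ equal $v$. Take $\Gamma=\Gamma_0\oplus I_{d-k}$. Let $\beta_i=d$ for $i\le k$ and $\beta_i=0$ otherwise. We claim that, as $d\to\infty$,
$$R_{\rm M}^\star\sim kv\omega\,\ell^2,\qquad R_{\rm C}^\star\sim k\ell^2/\omega, \tag{3}$$
and that the same holds under the restriction $c=1$. Each null coordinate contributes $r(0)$ to either risk. Below, all vectors are restricted to the first block.

**Upper bounds.** Take $(t,c)=(\ell,1)$. The null coordinates contribute at most 1 in total.

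The MLE-based error in $\beta$ is $h=\sqrt v\,(\xi-g(Z))$. Here $|g|\le\ell$, and $g(Z)=\ell\mathbf1$ with probability tending to one. Its risk is therefore $(1+o(1))kv\omega\ell^2$.

For the lasso, $\ell\mathbf 1$ is a subgradient of the penalty at $\beta$, so $\langle h,W-\Gamma_0h-\ell\mathbf1\rangle\ge0$. Hence
$$E\|h\|_{\Gamma_0}^2\le E\|W-\ell\mathbf1\|_{\Gamma_0^{-1}}^2=k+k\ell^2/\omega .$$

**Lower bounds.** Consider any sequence $(t,c)$ with $c\le1$ and risk $O(\ell^2)$. We have $r(0)\ge2\bar\Phi(\ell-1)\eta(\ell-1)^2$ and $d\,\bar\Phi(\ell-1)/\ell^2\to\infty$. Thus $\eta(\ell-1)\le1$ for large $d$. It follows that $g(z)\ge\ell-2$ whenever $\eta(z)>1$, and that $p'(b)\ge\ell-2$ for $b>1$.

If some coordinate of the estimate of $\beta$ is at most $\sqrt v$, the loss is at least a constant times $d^2$. Otherwise the MLE-based and CMLE-based errors satisfy, respectively,
$$-\mathbf1^\top h\ge\sqrt v\,\{k(\ell-2)-\mathbf1^\top\xi\},\qquad -\omega\mathbf1^\top h\ge k(\ell-2)-\mathbf1^\top W .$$
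The second inequality uses $W-\Gamma_0h=p'(\hat\beta)$. Since $\|h\|_{\Gamma_0}^2\ge\omega(\mathbf1^\top h)^2/k$, Fatou's lemma completes the proof of (3).

**Choice of the block.** By (3), the ratio of oracle risks tends to $1/(v\omega^2)$.

First give $\Gamma_0$ the off-diagonal entries $-\rho/(k-1)$. Its eigenvalues are $\omega=1-\rho$ and $1+\rho/(k-1)$, and $v=\operatorname{tr}(\Gamma_0^{-1})/k\to1$ as $k\to\infty$. The ratio approaches $(1-\rho)^{-2}$.

Next take $k=2$ with off-diagonal entry $\rho$. Then $\omega=1+\rho$ and $v=(1-\rho^2)^{-1}$, so the limiting ratio is $(1-\rho)/(1+\rho)$. Theorem 3.1 supplies the opposite inequalities where they are claimed. ∎

### S3. Proofs for Section 4

**Proof of Theorem 4.1.** Let $Z_1,Z_2$ have correlation $\tau\in(0,1)$, with all other correlations zero. Take $\theta=(\mu,\mu,0,\dots,0)$ with $\mu^2=8d$. With $h=\hat\theta-\theta$, the loss on the first block is
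$$\frac{(h_1+h_2)^2}{2(1+\tau)}+\frac{(h_1-h_2)^2}{2(1-\tau)} .$$
Soft thresholding at $\ell$ satisfies $Eh_i^2\le1+\ell^2$ and $|h_1-h_2|\le|\xi_1-\xi_2|$. Thus, for $\tau$ near 1,
$$R_{\rm M}(\ell,1)\le\frac{2(1+\ell^2)}{1+\tau}+2\le\ell^2+4 .$$

Choose $t_0\in(0,1)$ so small that $E\{N^2(1-t_0\max(1,N^{-2}))_+^2\}\ge1-1/d$. If $t\le t_0$ and $c\le2$, the null coordinates alone give $R_{\rm C}\ge(d-2)(1-1/d)\ge d-3$.

Now let $t>t_0$ and $c\le2$. For $b\ge1$ and $z=\eta^{-1}(b)=b+p'(b)$, we have $p'(b)=tz^{1-c}\ge t_0/z$. Considering $p'(b)\le1$ and $p'(b)>1$ separately gives $p'(b)\ge t_0/(b+1)$. Hence
$$p(b)\ge t_0\log\{(b+1)/2\},$$
and this also holds when $\eta\equiv0$.

Compare the objective on the first block with its value at zero. This gives $Ep(\sqrt{v_1}\,\hat\theta_1)\le1+\mu^2$, where $v_1=(1-\tau^2)^{-1}$. For $\tau$ near 1, Markov's inequality then gives $P(|\hat\theta_1|\ge\mu/2)\le1/2$, uniformly over these $(t,c)$. The loss is at least $h_1^2$ because $\Sigma_{11}=1$. Therefore $R_{\rm C}\ge\mu^2/8=d$. ∎

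**Proof of Proposition 1.** Put $\lambda^2=16\log(2d)$ and $\nu(h)=\sum_i\min(1,|h_i|/\lambda)$. The threshold of $\eta$ is $\lambda$, so $p'(b)\ge(\lambda-b)_+$. Consequently,
$$\sum_ip(h_i)\ge\frac{\lambda^2}2\nu(h),\qquad \sup p=\int_\lambda^\infty g(1-g')=\frac{\lambda^2}{c-2}+\frac{\lambda^2}2 .$$

Let $P_S$ project onto the span of the columns in $S$, and put $V=\max_S\{\|P_S\varepsilon\|^2-4|S|\log(2d)\}$. Then $Ee^{V/4}\le\sum_S2^{|S|/2}(2d)^{-|S|}\le e$, so $EV\le4$. For every $h$,
$$\varepsilon^\top Xh\le\tfrac14\|Xh\|^2+\tfrac{\lambda^2}4\|h\|_0+V .$$

We now use Maurey's random rounding. Independently replace each $h_i$ with $|h_i|<\lambda$ by $\lambda\operatorname{sgn}(h_i)$ with probability $|h_i|/\lambda$, and by zero otherwise. The rounded vector $\tilde h$ has mean $h$, with $E\|\tilde h\|_0=\nu(h)$ and $E\|X\tilde h\|^2\le\|Xh\|^2+\lambda^2\nu(h)$. Averaging the last display over $\tilde h$ gives
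$$\varepsilon^\top Xh\le\tfrac14\|Xh\|^2+\tfrac{\lambda^2}2\nu(h)+V .$$

Take $h=\hat\beta-\beta$, so that $\nu(h)\le\nu(\hat\beta)+\|\beta\|_0$. Optimality gives
$$\tfrac12\|Xh\|^2+\sum_ip(\hat\beta_i)\le\varepsilon^\top Xh+\sum_ip(\beta_i).$$
Combining these bounds yields $\frac14\|Xh\|^2\le\lambda^2\frac{c-1}{c-2}\|\beta\|_0+V$. Take expectations. ∎

**Proof of Theorem 4.2.** Take an even $k\in[\sqrt d,2\sqrt d]$. Let $\Sigma$ be the direct sum of $\frac12(I_k+\mathbf1\mathbf1^\top)$ and $I_{d-k}$. On the first block,
$$\Omega=2\Bigl(I-\frac{\mathbf1\mathbf1^\top}{k+1}\Bigr),\qquad v_i=\|\mathbf1\|_\Omega^2=\frac{2k}{k+1}<2 .$$
Put $b=\ell/160$. Split the block into $k/2$ pairs, each with means $3\ell+2b$ and $3\ell-2b$. All other means are zero.

On the block, the soft-thresholding error is $\xi-\ell\mathbf1+\Delta$, where $0\le\Delta_i\le(-\xi_i-\ell)_+$. We have $E\|\xi-\ell\mathbf1\|_\Omega^2\le k+2\ell^2$ and $E\|\Delta\|_\Omega^2\le2k/d$. The null coordinates add at most 1. Thus $R_{\rm M}(\ell,1)\le(1+o(1))k$.

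For the penalized rule, suppose first that $p(b)\le b\ell/4$. At a null coordinate with observation $z\ge\ell/2$, the minimizer $x$ satisfies
$$xz\ge xz-x^2/2-p(x)\ge bz-b^2/2-p(b)\ge bz/4 .$$
The risk is then at least $(d-k)\bar\Phi(\ell/2)b^2/16$. This exceeds $kb^2$ for large $d$, because $\bar\Phi(\ell/2)=d^{-1/4+o(1)}$.

Suppose instead that $p(b)>b\ell/4=40b^2$. Comparison with zero bounds the penalty on the block by $\frac12\|Z\|_\Omega^2$, computed on the block. For large $d$, the mean of this bound is at most
$$\tfrac12(k+18\ell^2+8kb^2)\le5kb^2 .$$
If at least $k/4$ coordinates have $|\hat\theta_i|\ge b$, the penalty exceeds $10kb^2$. This event therefore has probability at most $1/2$.

On its complement, at least $k/4$ pairs have both estimates smaller than $b$ in absolute value. The errors $h=\hat\theta-\theta$ in each such pair differ by at least $2b$. With $\bar h$ the block average, the loss is at least $2\sum_{i\le k}(h_i-\bar h)^2\ge kb^2$. The risk is therefore at least $kb^2/2$, a constant multiple of $k\log d$. ∎

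### S4. Proofs for Section 5

**Lemma S3.** *If $f_i(N)$ is centered and square integrable for each $i$, then $f=(f_i(\xi_i))_{i\le d}$ satisfies $E\|f\|_\Omega^2\ge\sum_iEf_i(N)^2$.*

*Proof.* Let $a_n\in\mathbb R^d$ collect the $n$th coefficients of the $f_i$ in the orthonormal Hermite basis. Write $\circ$ for the entrywise product, with $\Sigma^{\circ0}=\mathbf1\mathbf1^\top$. Mehler's formula gives
$$E\|f\|_\Omega^2-\sum_iEf_i(N)^2=\sum_{n\ge1}a_n^\top\bigl\{(\Omega\circ\Sigma-I)\circ\Sigma^{\circ(n-1)}\bigr\}a_n . \tag{4}$$
Fiedler's inequality states that $\Sigma^{-1}\circ\Sigma-I$ is positive semidefinite for every real positive definite $\Sigma$ [6, 7]. By the Schur product theorem, each term in (4) is nonnegative. ∎

**Proof of Proposition 2.** Write $\theta_i=s_i\mu_i$ with $\mu_i\ge0$ and random signs $s_i$. The $i$th error is $o_i(\xi_i)-s_im_i(\xi_i)$, where
$$o_i(x)=\frac{\eta(x+\mu_i)+\eta(x-\mu_i)}2,\qquad m_i(x)=\frac{g(x+\mu_i)-g(x-\mu_i)}2 .$$
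Averaging over the signs gives
$$\bar R_{\rm M}=E\|o\|_\Omega^2+\sum_iv_i\,Em_i(N)^2 . \tag{5}$$

Each $o_i$ is odd. Since $\eta'$ is even and nondecreasing on $[0,\infty)$, for $x\ge0$ we have
$$o_i(x)=\frac12\int_{\mu_i-x}^{\mu_i+x}\eta'\ \ge\ \frac12\int_{-x}^x\eta'=\eta(x).$$
Lemma S3 therefore bounds the first term of (5) below by $d\,r(0)$. For the second term, use $Em_i(N)=\bar g(\mu_i)$ and Jensen's inequality. ∎

**Proof of Proposition 3.** Let $u=X^\top(y-X\hat\beta)$. The optimality conditions give $|u_i|\le\lambda$ and $u_i\hat\beta_i=\lambda|\hat\beta_i|$. Since $\Gamma(\hat\beta-\beta)=W-u$,
$$\bar R_{\rm C}(\lambda,1)=\sum_iC_i,\qquad C_i=E\bigl\{W_i\hat\beta_i-\lambda|\hat\beta_i|+\beta_iu_i\bigr\}.$$

*Reduction to one dimension.* Fix $i$ and write $y=y_0+Yx_i$ with $Y=\beta_i+W_i$. The vector $y_0$, the variable $W_i$ and the sign of $\beta_i$ are independent. We condition on $y_0$.

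Let $\Pi$ be the projection onto $K=\{w:|x_j^\top w|\le\lambda\text{ for }j\ne i\}$. It maps a response to the residual of the lasso fitted without column $i$ [13]. Define
$$H(s)=x_i^\top\Pi(y_0+sx_i).$$
This function is 1-Lipschitz. The set $K$ is a cylinder along the unit vector $w_i$ orthogonal to the other columns, and $(x_i^\top w_i)^2=1/v_i$. Thus $\Pi$ is the identity along $w_i$ and a monotone map on its orthogonal complement. It follows that all difference quotients of $H$ lie in $[1/v_i,1]$.

Put $L=H^{-1}(-\lambda)$ and $U=H^{-1}(\lambda)$. Then
$$2\lambda\le U-L\le2\lambda v_i . \tag{6}$$
Since $u_i=H(Y-\hat\beta_i)$, the optimality conditions give
$$\hat\beta_i=(Y-U)_+-(L-Y)_+,\qquad u_i=\max\{-\lambda,\min(\lambda,H(Y))\}.$$

*First bound.* Let $\psi(a)=\bar\Phi(a)-\lambda\int_a^\infty\bar\Phi$. Stein's identity gives
$$E\bigl\{W_i\hat\beta_i-\lambda|\hat\beta_i|\ \big|\ y_0,\beta_i\bigr\}=\psi(U-\beta_i)+\psi(\beta_i-L).$$
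By (6), the two arguments sum to at least $2\lambda$. We claim that the right side is at most $2\psi(\lambda)=r_0(\lambda)$.

On $[\lambda,\infty)$ we have $\psi'(a)=\lambda\bar\Phi(a)-\phi(a)\le0$. This proves the claim when both arguments are at least $\lambda$. Otherwise one argument equals $\lambda-x$ with $x>0$, and the sum is at most $q(x)=\psi(\lambda-x)+\psi(\lambda+x)$. Here $q'(0)=0$ and
$$q''(x)=x\{\phi(\lambda+x)-\phi(\lambda-x)\}\le0,$$
so $q(x)\le q(0)$. The claim follows.

As a function of $Y$, $u_i$ is 1-Lipschitz and bounded by $\lambda$. Averaging over the sign of $\beta_i$ therefore gives $E\beta_iu_i\le|\beta_i|\min(|\beta_i|,\lambda)$. Thus $C_i\le r_0(\lambda)+\min(\beta_i^2,\lambda|\beta_i|)$.

*Second bound.* This is needed only when $\beta_i\ne0$. Stein's identity gives $EW_i\hat\beta_i\le1$. Since $Y-U\le\hat\beta_i\le Y-L$,
$$\beta_iu_i-\lambda|\hat\beta_i|\le\begin{cases}\lambda(\beta_i-\hat\beta_i)\le\lambda(U-W_i),&\beta_i>0,\\ \lambda(\hat\beta_i-\beta_i)\le\lambda(W_i-L),&\beta_i<0.\end{cases}$$
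The average over $W_i$ and the sign is at most $\lambda(U-L)/2$. By (6), $C_i\le1+\lambda^2v_i$. ∎

**Proof of Theorem 5.1.** Fix $(t,c)$ with $c\le1$. If $r(0)=0$, then $\bar R_{\rm M}=\sum_i\beta_i^2$, and Proposition 3 matches this value as $\lambda\to\infty$. Otherwise choose $\lambda\ge0$ with $r_0(\lambda)=r(0)$.

Suppose $\lambda\ge2$. From $2\bar\Phi(\lambda)\eta(\lambda)^2\le r(0)\le2\bar\Phi(\lambda)$ we get $\eta(\lambda)\le1$. Hence
$$\bar g(\lambda)=\lambda-E\eta(\lambda+N)\ge\lambda-1-EN_+\ge\lambda-\tfrac32 .$$
The function $g'$ is even, nonnegative and nonincreasing on $[0,\infty)$. Thus $\bar g$ is nondecreasing and concave there, with $\bar g(0)=0$. It follows that $\bar g(\mu)\ge(\lambda-\frac32)\min(1,\mu/\lambda)$.

Put $T=\sum_iv_i\min(1,\theta_i^2/\lambda^2)$. Since $\beta_i^2=v_i\theta_i^2$ and $v_i\ge1$, Propositions 2 and 3 give
$$\bar R_{\rm M}(t,c)\ge d\,r_0(\lambda)+(\lambda-\tfrac32)^2T,\qquad \bar R_{\rm C}(\lambda,1)\le d\,r_0(\lambda)+(1+\lambda^2)T .$$
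If $\lambda<2$, use instead $\bar R_{\rm C}(0,1)=d\le\bar R_{\rm M}(t,c)/r_0(2)$. In both cases, for an absolute constant $C_1$,
$$\inf_{\lambda'}\bar R_{\rm C}(\lambda',1)\le\Bigl(1+\frac{C_1}{1+\lambda}\Bigr)\bar R_{\rm M}(t,c).$$

Finally, $\bar R_{\rm M}(t,c)/d\ge r_0(\lambda)\ge2\bar\Phi(\lambda+1)$. This gives $\log\{ed/\bar R_{\rm M}(t,c)\}\le C_2(1+\lambda)^2$ for an absolute constant $C_2$. Apply these inequalities along a minimizing sequence of pairs $(t,c)$. ∎

**Proof of Theorem 5.2.** The first inequality follows from Proposition 3. For the second, let $\mu_i\to\infty$ for $i\in S$ in (5), as in the usual least favorable configuration for soft thresholding [9]. On $S$, we have $o_i(N)\to N$ and $m_i(N)\to\lambda$ in $L^2$. Off $S$, we have $o_i=\eta$ and $m_i=0$. Lemma S3 gives the stated bound.

For strictness, apply (4) to the limiting functions. For $n\ge2$ we have $a_n=\alpha_n\mathbf1_{S^c}$, where $\alpha_n$ is the $n$th Hermite coefficient of $\eta$. Infinitely many $\alpha_n$ are nonzero, because $\eta$ is not a polynomial. As $n\to\infty$, the matrix in (4) tends to $\operatorname{diag}(v_i-1)$. If $\sum_{i\notin S}(v_i-1)>0$, some term of (4) is therefore positive. ∎
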